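# A Forbidden Band of Jump Intensities for the Mean-Square Stabilization of Unstable Linear Systems with a Long Input Delay subject to Poissonian Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which jump intensities allow mean-square stabilization of a linear plant whose input delay is piecewise constant and jumps at random in $[0,h]$. The plant has constant matrices, is stabilizable and unstable, and has no pole on the imaginary axis. The jump rates are $\lambda$ times a fixed continuous positive kernel. For large $h$, predictor feedback stabilizes the plant under both slow and fast jumps. In an intermediate band no causal controller does, even a nonlinear one that measures the state and the delay. The upper edge of the band is asymptotic to $\mu^\star\vartheta h^2$, where $\vartheta$ is an explicit functional of the kernel and $\mu^\star$ is the feasibility threshold of a delay-free linear matrix inequality (LMI). For a single input, $\mu^\star$ is a cubic polynomial in the unstable poles. The lower edge has order $h|e^{Ah}|^{-2}$ if there is one input or the dominant poles are semisimple, and is located up to a polynomial factor otherwise.

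*Keywords:* stochastic hybrid systems, input delay, Poissonian jumps, predictor feedback, fundamental limitations.

## 1 Introduction

The latency of a communication link can stay constant for a while and then change abruptly, for instance after rerouting. Such changes fit the framework of linear parameter-varying (LPV) systems with piecewise constant parameters and Poissonian jumps, studied by Briat [4]. Zakwan [14] added a parameter-dependent state delay and proposed sufficient LMI conditions for stability and stabilization. These conditions contain terms that grow with the jump intensity, and one of the reported designs becomes infeasible at high intensity. Stochastic delays in the input and output are left open there. This raises a question that sufficient conditions cannot answer: what does the jump intensity itself do to stabilizability?

A known constant input delay of any length can be compensated by a predictor [1], [11]. For a Markov input delay, Kong and Bresch-Pietri [9] proved mean-square stability of a constant-horizon predictor when the delay values are close enough to that horizon; see [7] for a reaction-diffusion counterpart. The stability of a given loop with randomly switching delays is analyzed in [12] and [15, Section 5.7], and the fast-switching limit is identified with a distributed delay in [8]. Impossibility results are known for random gains [2], for fading channels [6], and for discrete-time linear loops with independent packet delays [13]. We know of no earlier result that excludes all causal controllers for a continuous-time Markov input delay.

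In this paper the parameter enters only through the input delay, so every obstruction is caused by the delay. The plant is stabilizable, has spectral abscissa $\alpha>0$ and has no imaginary-axis pole. The jump kernel is continuous and positive. Put $\Lambda(h)=|e^{Ah}|$ for a single input and $\Lambda(h)=e^{\alpha h}$ otherwise. For each $\varepsilon\in(0,1)$ and all sufficiently large $h$, we prove three statements.

- If $\lambda\le c\,h|e^{Ah}|^{-2}$, the predictor scheduled on the current delay stabilizes the plant (Theorem 2).
- If $C h\Lambda(h)^{-2}\le\lambda\le(1-\varepsilon)\mu^\star\vartheta h^2$, no causal controller stabilizes it (Theorem 1).
- If $\lambda\ge(1+\varepsilon)\mu^\star\vartheta h^2$, a time-invariant linear controller that does not measure the delay stabilizes it (Theorem 3).

Thus stabilizability is not monotone in the intensity. At every fixed intensity it is lost once $h$ is large, so a restriction on the spread of the delay, such as the one in [9], cannot be removed from our model by a better controller. For one input, with $A_u$ the unstable part of $A$,
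$$\mu^\star=\tfrac43\left[4(\operatorname{tr}A_u)^3-\operatorname{tr}(A_u^3)\right].$$

The proofs use Artstein's reduction [1] and the perturbed test function idea of stochastic averaging [10]. Averaging alone does not give the impossibility result, because an arbitrary controller may vary faster than the delay and may wait for very short delays. We handle this with a functional that vanishes when the delay is short and whose drift involves only a band-pass part of the control.

Section 2 describes the model. Section 3 proves the impossibility result and Section 4 constructs the controllers. Section 5 gives examples and Section 6 concludes.

We write $|\cdot|$ for vector and induced norms, $\mathrm{Sym}[X]=X+X^T$, and $j=\sqrt{-1}$. A hat denotes a Laplace transform. Positive constants $c,C$ may change from line to line but never depend on $h$ or $\lambda$. Unless stated otherwise, $o(1)$ refers to $h\to\infty$, uniformly over the intensities under consideration.

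## 2 System Description and Preliminaries

Consider
$$\dot x(t)=Ax(t)+Bu(t-h\rho_t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^{n_u}.\tag{1}$$
The parameter $\rho_t\in\mathscr B=[0,1]$ is a right-continuous, piecewise constant Markov process with respect to a filtration $(\mathcal F_t)$. It jumps from $\rho$ into $d\theta$ at the rate
$$\lambda k(\theta,\rho)\,d\theta,\qquad \lambda>0,\quad k\text{ continuous},\quad 0<k_-\le k\le k_+.\tag{2}$$
Let $q(\rho)=\int_0^1k(\theta,\rho)d\theta$, let $f$ be the stationary density, and set
$$m=\int_0^1\frac{f(\theta)}{q(\theta)}\,d\theta,\qquad \vartheta=\frac{m}{f(0)^2}.$$
The initial data are $x(0)$, $\rho_0$ and a bounded input history on $[-h,0)$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $A$ has no imaginary eigenvalue, and its spectral abscissa $\alpha$ is positive.

**Definition 1.** A control is *admissible* if it is $(\mathcal F_t)$-progressively measurable with locally integrable paths. A controller *stabilizes* (1)–(2) if, for all initial data, it produces an admissible control with $\mathbb E\int_0^\infty(|x|^2+|u|^2)dt<\infty$.

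Admissible controls include nonlinear, time-varying and randomized feedback from the entire past of $x$ and $\rho$. We use the signal norms
$$\|\phi\|^2=\mathbb E\int_0^Te^{-2\beta t}|\phi(t)|^2dt,$$
with $\beta\ge0$ and $T\le\infty$ specified in each section.

**Lemma 1.** *Let $\phi$ be progressively measurable and zero for $t<0$. For every measurable $\tau:\mathscr B\to[0,\infty)$,*
$$\|\phi(\cdot-\tau(\rho_\cdot))\|^2\le(1+k_+/k_-)\|\phi\|^2.$$

*Proof:* Replacing $\phi$ by $e^{-\beta t}\phi$ reduces the claim to $\beta=0$. Put $s=t-\tau(\rho_t)$. If $s\ge0$ and there is no jump in $(s,t]$, then $t=s+\tau(\rho_s)$. On this set of times the map $t\mapsto s$ is therefore injective, and it is a translation on each holding interval. These times contribute at most $\|\phi\|^2$.

For the other times, sum over the last jump, made at time $r$ to a value $\theta$. Since $r>t-\tau(\theta)$, the value $\phi(t-\tau(\theta))$ is known before this jump. The compensation formula bounds the contribution at time $t$ by
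$$\int_0^1\int_{t-\tau(\theta)}^t\lambda k_+e^{-\lambda q(\theta)(t-r)}\,\mathbb E|\phi(t-\tau(\theta))|^2\,dr\,d\theta.$$
Use $q\ge k_-$ and integrate in $t$. $\square$

By Lemma 1, a stabilizing controller also makes $\dot x$ square integrable. Hence $\mathbb E|x(t)|^2\to0$, which is mean-square stability as defined in [14]. The lemma also shows that the stable part of the plant has finite energy whenever $u$ does. In the definitions and proofs below we therefore replace $(A,B)$ by its unstable part $(A_u,B_u)$. **Thus $-A$ is Hurwitz and $(A,B)$ is controllable.** This changes $|e^{Ah}|$ by a bounded factor only.

We also need the chain restricted to $G=[g,1]$, an interval of length $\ell=1-g$. Its generator at unit intensity is
$$\mathcal L_G\psi(\rho)=\int_Gk(\theta,\rho)[\psi(\theta)-\psi(\rho)]\,d\theta .$$
Let $\nu$ be its stationary law, with density $f_G$. Write $\Pi_G\psi=\int\psi\,d\nu$, and let $|\cdot|_\nu$ be the norm of $L_2(\nu)$. The Dirichlet form is
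$$\mathcal E(\psi)=\tfrac12\int_G\int_Gk(\theta,\rho)|\psi(\theta)-\psi(\rho)|^2d\theta\,\nu(d\rho)=-\operatorname{Re}\langle\psi,\mathcal L_G\psi\rangle_\nu .$$
We omit the subscript $G$ when $G=\mathscr B$.

The operators $S\psi(\rho)=S_0(\rho)\psi(\rho)+\int_GS_1(\theta,\rho)\psi(\theta)d\theta$ with bounded matrix coefficients form a Banach algebra under the norm $|S|=\sup|S_0|+\ell\sup|S_1|$. By Lemma 1, if $\psi_t(\theta)=\phi(t-\tau(\theta))$, then
$$\|1_G(\rho_t)\,(S\psi_t)(\rho_t)\|\le C|S|\,\|\phi\|.\tag{3}$$

**Lemma 2.** *(i) The density $f_G$ is continuous and, uniformly in $G$,*
$$c\le\ell f_G\le C,\qquad |e^{r\mathcal L_G}-\Pi_G|\le Ce^{-c\ell r}.$$
*In particular, the $L_2(\nu)$ operator norm of $S$ is at most $C|S|$, and $\mathcal D_G=\int_0^\infty(e^{r\mathcal L_G}-\Pi_G)dr$ inverts $-\mathcal L_G$ on centered functions.*

*(ii) As $g\to0$, $\sup_G|f_G-f|\to0$. If also $|Y|\to\infty$, then for $\chi_Y=(I-\Pi_G)e^{-jY\theta}$,*
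$$\sigma_G(Y):=\mathcal E(\mathcal D_G\chi_Y)=\operatorname{Re}\langle\chi_Y,\mathcal D_G\chi_Y\rangle_\nu\longrightarrow m .$$

*Proof:* (i) After rescaling $G$ and time, we may take $G=\mathscr B$. Two copies of the chain can be merged at rate $k_-$. Hence there is a unique stationary law, approached in total variation at rate $e^{-k_-r}$. The identity $q(\theta)f(\theta)=\Pi k(\theta,\cdot)$ gives continuity and the bounds on $f$. The transition law from $\rho$ consists of an atom of mass $e^{-rq(\rho)}$ and the density
$$\int_0^re^{-q(\theta)(r-r')}\,\big(e^{r'\mathcal L}k(\theta,\cdot)\big)(\rho)\,dr'.$$
This density differs from $f(\theta)$ by at most $C(1+r)e^{-k_-r}$.

(ii) For bounded $\psi$ on $\mathscr B$,
$$\Pi_G\psi-\Pi\psi=-\Pi_G(\mathcal L-\mathcal L_G)\mathcal D\psi=O(g)\sup|\psi|.$$
The stationarity identity then gives $f_G\to f$ uniformly. Now take $\psi=e^{-jY\theta}/q(\theta)$. The Riemann–Lebesgue lemma holds uniformly over the compact family $k(\cdot,\rho)/q(\cdot)$. Therefore $-\mathcal L_G\psi-\chi_Y$, $\Pi_G\psi$ and $\chi_Y-e^{-jY\theta}$ all tend to zero uniformly. Applying $\mathcal D_G$ gives $\mathcal D_G\chi_Y-\psi\to0$, and the limit follows. $\square$

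## 3 Stabilizability Analysis

We first introduce the constant $\mu^\star$ and a certificate for values below it. We then use this certificate to exclude every admissible control.

### 3.1 A Delay-free Threshold

For $w\in\operatorname{Im}B$, put
$$\mathcal Q_\mu^P(p,w)=2p^TP(Ap+A^{-1}w)+\frac2\mu w^TPw .$$

**Definition 2.** The number $\mu^\star$ is the infimum of the $\mu>0$ for which some $P\succ0$ and $K$ satisfy
$$\mathcal Q_\mu^P(p,BKp)<0\quad\text{for all }p\neq0.\tag{4}$$

With $X=P^{-1}$ and $Y=KX$, condition (4) is the LMI
$$\begin{bmatrix}\mathrm{Sym}[AX+A^{-1}BY]&Y^TB^T\\ BY&-\frac\mu2X\end{bmatrix}\prec0 .$$

We use the following standard fact [5]. For $\mathcal T(X)=\mathrm{Sym}[A_0X]+A_1XA_1^T$, three properties are equivalent: mean-square stability of $dp=A_0p\,dt+A_1p\,dW$; $\mathcal T(X)\prec0$ for some $X\succ0$; and $\mathcal T^*(P)\prec0$ for some $P\succ0$. Condition (4) is the last property for $A_0=A+A^{-1}BK$ and $A_1=\sqrt{2/\mu}\,BK$.

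**Proposition 1.** *Under Assumption 1, the following hold.*

*(i) $0<\mu^\star<\infty$.*

*(ii) If $0<\mu<\mu^\star$, there are a nonzero quotient of $(A,B)$ by an $A$-invariant subspace, an inner product on it, and $c_1>0$ such that, on the quotient,*
$$2\langle p,Ap+A^{-1}w\rangle+\frac2\mu|w|^2\ge c_1(|p|^2+|w|^2)\quad\text{for all }p\text{ and }w\in\operatorname{Im}B.\tag{5}$$

*(iii) If $n_u=1$, then $\mu^\star=\frac43[4(\operatorname{tr}A_u)^3-\operatorname{tr}(A_u^3)]$.*

*Proof:* (i) The pair $(A,A^{-1}B)$ is controllable, so (4) is feasible for large $\mu$. Any nonzero $P\succeq0$ with $\mathcal Q_\mu^P\ge0$ proves $\mu^\star\ge\mu$, because $\mathbb E[p^TPp]$ is then nondecreasing along the Itô equation for every $K$. If $l^*A=al^*$, the form $p^TPp=|l^*p|^2$ has this property for $\mu=4|a|^2\operatorname{Re}a>0$.

(ii) Fix $\mu'\in(\mu,\mu^\star)$. No matrix $\begin{bmatrix}X&Y^T\\Y&U\end{bmatrix}\succ0$ satisfies
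$$\mathrm{Sym}[AX+A^{-1}BY]+\tfrac2{\mu'}BUB^T\prec0,$$
since otherwise $K=YX^{-1}$ would give $\mathcal T(X)\prec0$. Separation of convex cones yields a nonzero $P\succeq0$ with $\mathcal Q_{\mu'}^P\ge0$.

Taking $w=0$ gives $\mathrm{Sym}[PA]\succeq0$, which implies that $\ker P$ is $A$-invariant. Pass to the quotient by $\ker P$, where $P\succ0$ and $\mathcal Q_\mu^P\ge(2/\mu-2/\mu')w^TPw$. Let $P_1\succ0$ solve $\mathrm{Sym}[P_1A]=I$ there. Then $\mathcal Q_\mu^{P_1}\ge|p|^2/2-C|w|^2$, so adding a small multiple of $P_1$ to $P$ gives (5).

(iii) We use the minimum-energy feedback, as in [3], [6]. The inverse $P_0$ of $\int_0^\infty e^{-Ar}BB^Te^{-A^Tr}dr$ satisfies $\mathrm{Sym}[P_0A]=P_0BB^TP_0$. Put $P=A^TP_0A$ and $\gamma=B^TPB$. Then
$$\mathcal Q_\mu^P(p,Bu)=(u+B^TP_0Ap)^2-(1-2\gamma/\mu)u^2 .$$
Hence $\mu^\star\ge2\gamma$. For $\mu>2\gamma$, take $K=-B^TP_0A$. The matrix $A+A^{-1}BK$ is similar to $A-BB^TP_0=-P_0^{-1}A^TP_0$, so it is Hurwitz. Adding a small multiple of its Lyapunov matrix to $P$ gives (4). Thus $\mu^\star=2\gamma$.

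Let $m_i=B^TP_0A^iB$ and $t_i=\operatorname{tr}(A^i)$. The Riccati equation gives $\gamma=m_0m_1-m_2$. Moreover,
$$1+\sum_{i\ge0}\frac{m_i}{s^{i+1}}=\frac{\det(sI+A)}{\det(sI-A)}=\exp\Big(\frac{2t_1}{s}+\frac{2t_3}{3s^3}+\cdots\Big).$$
So $m_0=2t_1$, $m_1=2t_1^2$ and $m_2=\frac43t_1^3+\frac23t_3$, which gives the formula. $\square$

### 3.2 Impossibility Result for All Causal Controllers

Recall that $\Lambda(h)=|e^{Ah}|$ if $n_u=1$, and $\Lambda(h)=e^{\alpha h}$ otherwise.

**Theorem 1.** *Consider (1)–(2) under Assumption 1. There is $C_1>0$ and, for every $\varepsilon\in(0,1)$, a number $h_\varepsilon$ with the following property. If $h\ge h_\varepsilon$ and*
$$C_1\,h\,\Lambda(h)^{-2}\le\lambda\le(1-\varepsilon)\mu^\star\vartheta h^2,$$
*then for zero input history, every $\rho_0$, and every $x(0)$ outside a proper subspace, every admissible control gives*
$$\mathbb E\int_0^\infty e^{-2t/h^2}|x(t)|^2dt=\infty .$$
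*In particular, $\mathbb E|x(t)|^2$ is unbounded and no controller stabilizes the system.*

*Proof:* We work with a *factor* of the plant. This is a nonzero linear map $Q$ into a finite-dimensional real or complex Hilbert space, with $QA=\tilde AQ$ and
$$\operatorname{Re}\langle p,\tilde Ap\rangle\ge\alpha_0|p|^2,\qquad|\tilde A|\le\alpha_1 .$$
The factor is chosen in Steps 5 and 6, with $\alpha_0,\alpha_1>0$ independent of $h$ and $\lambda$. Write $x$ and $A$ for $Qx$ and $\tilde A$. Put $\omega=QBu$, and let $\mathcal U$ be the span of $\operatorname{Im}QB$. Then $\dot x=Ax+\omega(t-h\rho_t)$.

Use the signal norm with $T=\infty$ and $\beta=h^{-2}$, for large $h$. We assume $\|x\|<\infty$ and prove that $\omega=0$. This forces the initial state of the plant into $\ker Q$, which proves the theorem.

*Step 1: a weak norm of the control is finite.* Let $U(t)=\int_0^t\omega$, $\theta\ge1/2$ and $0\le r\le h/4$. If $\rho_t=\theta$ and there is no jump in $(t,t+h/4]$, then
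$$U(t+r-h\theta)-U(t-h\theta)=x(t+r)-x(t)-A\int_t^{t+r}x(s)\,ds.$$
The left side is $\mathcal F_{t-h/4}$-measurable and vanishes for $t<h/4$. Given $\mathcal F_{t-h/4}$, the law of $\rho_t$ on this no-jump event dominates a positive deterministic multiple of $d\theta$. The multiple may depend on $h$ and $\lambda$.

It follows that $\sup_{r\le h/4}\|U-U(\cdot-r)\|<\infty$. By the triangle inequality, this norm grows at most linearly in $r$. Hence
$$\omega_1:=(s+1)^{-1}\omega=\int_0^\infty e^{-r}[U-U(\cdot-r)]\,dr\quad\text{satisfies}\quad\|\omega_1\|<\infty .$$

*Step 2: a filtered predictor.* Fix $G=[g,1]$ with $h\ell\ge1$, a number $0<d\le hg$, and $\eta\in[h^{-1/4},1]$. Define
$$H(s)=\frac{s-\beta}{(s-\beta+\eta)(1+\eta(s-\beta))},\qquad v=H\omega .$$
By Step 1, $\|v\|<\infty$, and it suffices to show that $v=0$. On the line $s=\beta+jy$,
$$|H(s)|\le\min\{1,\ |y|/\eta,\ 1/(\eta|y|)\}.\tag{6}$$

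Let $M=A-\lambda\mathcal L_G$, acting on vector functions on $G$. Lemma 2 gives $|e^{-Mr}|\le Ce^{-\alpha_0r}$. Hence $H(M)$ is well defined, and
$$H(M)^{-1}=1+\eta^2+\eta(M-\beta)+\eta(M-\beta)^{-1}$$
has norm at most $C(1+\lambda\ell)$. Consider the filter
$$\mathcal R_{M,d}(s)=(M-s)^{-1}\big[e^{-sd}-e^{-Md}H(M)^{-1}H(s)\big].$$
It is the sum of the convolution $\xi\mapsto\int_0^de^{-Mr}\xi_{t-d+r}\,dr$ and the filter
$$e^{-Md}H(M)^{-1}(M-s)^{-1}[H(M)-H(s)].$$
The latter is rational and strictly proper, and has only the poles of $H$. Thus $\mathcal R_{M,d}$ is causal and stable, and $(s+1)\mathcal R_{M,d}$ is convolution with a finite measure. Its output $\Delta=\mathcal R_{M,d}\xi$ satisfies
$$\dot\Delta_t=M\Delta_t-\xi_{t-d}+e^{-Md}H(M)^{-1}(H\xi)_t.\tag{7}$$
The same statements hold with $(A,h\theta)$ in place of $(M,d)$.

For $\theta\in G$, define
$$\xi_t(\theta)=\omega(t+d-h\theta)-\int_G\omega(t+d-h\theta')\,\nu(d\theta'),\qquad\Delta=\mathcal R_{M,d}\,\xi,$$
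$$z=x+\int_G\mathcal R_{A,h\theta}\,\omega\;\nu(d\theta),\qquad p_t(\theta)=z(t)+\Delta_t(\theta).$$
The function $\Delta_t$ is centered under $\nu$ and depends only on controls issued up to time $t+d-hg$. By Step 1 and (3), the signals $z$, $|\Delta_t|_\nu$ and $1_G(\rho_t)\Delta_t(\rho_t)$ have finite norm.

While $\rho_t=\theta\in G$, the terms containing $\omega$ in $\dot z$ and in (7) cancel. This leaves
$$\dot p_t(\theta)=Ap_t(\theta)-\lambda(\mathcal L_Gp_t)(\theta)+Nv(t)+\zeta_t(\theta),\tag{8}$$
where
$$N=H(A)^{-1}\!\int_Ge^{-Ah\theta}\nu(d\theta),\qquad \zeta_t=F\,[v(t+d-h\,\cdot)],\qquad F=e^{-Md}H(M)^{-1}(I-\Pi_G).$$

Let $\kappa\le1$ be the norm of the restriction of $e^{-Ad}$ to $\mathcal U$. The matrix $e^{-Ad}$ commutes with all the operators above and can be factored out of $N$ and $F$. Lemma 2 and (3) then give
$$|Nv|\le\frac{C\kappa}{h\ell}|v|,\qquad\|1_G(\rho_t)\zeta_t(\rho_t)\|\le\delta\|v\|,\qquad\delta:=C\kappa(1+\lambda\ell)e^{-c\lambda\ell d}.\tag{9}$$
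Likewise, $|F\psi|_\nu\le\delta|\psi|_\nu$ for $\psi$ with values in the complexification of $\mathcal U$. In every case below, $\delta\to0$.

*Step 3: an energy inequality.* Take the functional
$$V_t=1_G(\rho_t)\,|p_t(\rho_t)|^2,$$
and put
$$\Gamma_t=\int_Gk(\theta,\rho_t)\,\big|p_t(\theta)-1_G(\rho_t)p_t(\rho_t)\big|^2d\theta,\qquad \mathcal J=\lambda\,\mathbb E\int_0^\infty e^{-2\beta t}\Gamma_t\,dt .$$
Outside $G$, the generator of $V$ equals $\lambda\Gamma_t$. Inside $G$, we have $\mathcal L_G|p|^2-2\operatorname{Re}\langle p,\mathcal L_Gp\rangle=\Gamma_t$, and the rate of leaving $G$ is at most $\lambda k_+g$. By (8), with $p$ and $\zeta$ evaluated at $\rho_t$,
$$\mathcal AV\ge\lambda\Gamma_t+1_G(\rho_t)\big[2\operatorname{Re}\langle p,Ap+Nv+\zeta\rangle-\lambda k_+g|p|^2\big].$$

Each $p_t(\theta)$ is continuous in $t$, and all drift and jump terms are integrable by Step 2. Dynkin's formula therefore applies to $e^{-2\beta t}V_t$. Its expectation is integrable in $t$, so it tends to zero along a sequence of times. Since $V_0\ge0$,
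$$\mathcal J+\mathbb E\int_0^\infty\! e^{-2\beta t}1_G(\rho_t)\big[2\operatorname{Re}\langle p,Ap+Nv+\zeta\rangle-(\lambda k_+g+2\beta)|p|^2\big]dt\le0.\tag{10}$$
If $\lambda k_+g+2\beta\le\alpha_0$, completing the square and using (9) gives
$$\mathcal J\le C\Big(\frac{\kappa^2}{h^2\ell^2}+\delta^2\Big)\|v\|^2.\tag{11}$$

*Step 4: a lower bound on the jump term.* Since $d\theta\ge c\ell\,\nu(d\theta)$ and $\Delta_t$ is centered, we have $\Gamma_t\ge c\ell|\Delta_t|_\nu^2$ for every value of $\rho_t$. On the line $s=\beta+jy$, put $\hat\omega=(s+1)\hat\omega_1$ and $\chi=(I-\Pi_G)e^{-sh\theta}$. Then
$$\hat\Delta=(M-s)^{-1}\big[I-e^{sd}H(s)F\big]\chi\,\hat\omega.\tag{12}$$
The lower bound on $f_G$ gives
$$|\chi|_\nu^2\ge\frac{e^{-2\beta h}}2\iint|e^{-jyh\theta}-e^{-jyh\theta'}|^2\,\nu(d\theta)\nu(d\theta')\ge c\min\{1,h\ell|y|\}^2 .$$
Also $|M-s|\le C(1+\lambda\ell+|y|)$ and $|e^{sd}H(s)|\,\delta\le1/2$. Hence
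$$|\hat\Delta|_\nu\ge c\,\frac{\min\{1,h\ell|y|\}}{1+\lambda\ell+|y|}\,|\hat\omega|.\tag{13}$$
For $\eta=1$ we have $|H|=|y|/(1+y^2)$, so Parseval's identity yields
$$\mathcal J\ge\frac{c\,\lambda\ell}{(1+\lambda\ell)^2}\|v\|^2.\tag{14}$$

*Step 5: intensities up to $h$.* Take $\eta=1$. If $n_u>1$, let $Q=l^*$ be a left eigenvector for an eigenvalue of real part $\alpha$. Then $\kappa\le e^{-\alpha d}$.

If $n_u=1$, fix a Hilbert norm $|\cdot|_0$ with $\langle p,Ap\rangle_0\ge\alpha_0|p|_0^2$, and take $Q=I$ with the norm $|e^{Ad}p|_0$. The constants $\alpha_0,\alpha_1$ are unchanged, because $A$ commutes with $e^{Ad}$. The vectors $A^iB$ span the space, so $|e^{Ad}|_0\le C|e^{Ad}B|_0$. Therefore $\kappa=|B|_0/|e^{Ad}B|_0\le C/|e^{Ad}|_0$.

Put $\lambda_1=\alpha_0/(2k_+)$. For $\lambda\le\lambda_1$, choose $\ell=1/h$ and $d=h-1$. Then $\delta\le C\kappa\le C/\Lambda(h)$, and (11) and (14) give
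$$\frac\lambda h\|v\|^2\le C\Lambda(h)^{-2}\|v\|^2.$$
So $v=0$ if $C_1$ is large enough.

For all remaining intensities, $\lambda_1\le\lambda\le\mu^\star\vartheta h^2$, choose
$$g=\frac1{\lambda\sqrt h},\qquad d=\frac{hg}2.\tag{15}$$
Then $g\to0$, $\lambda g\to0$, $\lambda d=\sqrt h/2$ and $\delta\le Ch^2e^{-c\sqrt h}$. If $\lambda\le h$, (11) and (14) give $h^{-1}\|v\|^2\le Ch^{-2}\|v\|^2$. Again $v=0$.

*Step 6: the sharp edge.* Let $\mu=(1-\varepsilon)\mu^\star$ and $h\le\lambda\le\mu\vartheta h^2$. Use the factor of Proposition 1(ii), the choice (15), and $\eta=h^{-1/4}$.

Now $\Delta_t$ is $\mathcal F_{t-d}$-measurable and vanishes for $t<d$. By Lemma 2, the law of $\rho_t$ given $\mathcal F_{t-d}$ dominates $(1-o(1))\nu$. Consequently,
$$\mathcal J\ge(2-o(1))\,\lambda\,\mathbb E\int_0^\infty e^{-2\beta t}\mathcal E(\Delta_t)\,dt.$$
We claim that, uniformly in $y$,
$$\lambda^2\mathcal E(\hat\Delta)\ge(m-o(1))|\hat v|^2.\tag{16}$$

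If $h^{-1/2}\le|y|\le h^{1/2}$, then $|A-s|/\lambda\to0$ and $\beta h\to0$. So (12) gives
$$\big|\lambda\hat\Delta-(\mathcal D_G\chi_{hy})\,\hat\omega\big|_\nu=o(1)|\hat\omega|.$$
Since $|hy|\to\infty$ and $|\hat v|\le|\hat\omega|$, Lemma 2(ii) proves (16). For all other $y$, (6) and (13) give $\lambda|\hat\Delta|_\nu\ge ch^{1/4}|\hat v|$. This also proves (16), because $\mathcal E(\psi)\ge c|\psi|_\nu^2$ for centered $\psi$.

Set $w=f(0)v/h$. By (16), Parseval's identity and $\lambda\le\mu mh^2/f(0)^2$,
$$\mathcal J\ge(2/\mu-o(1))\|w\|^2.\tag{17}$$

For the opposite bound, note that $H(A)\to I$ and $hg\to0$. Moreover,
$$h\int_Ge^{-Ah\theta}\nu(d\theta)=\int_{hg}^he^{-Ar}f_G(r/h)\,dr\longrightarrow f(0)A^{-1}.$$
Thus $Nv=(A^{-1}+o(1))w$, and (9) gives $\|1_G\zeta\|=o(1)\|w\|$. Insert (5) in (10), and absorb the errors that involve $p$ in the term $c_1|p|^2$. We may assume $c_1<2/\mu$, and we obtain
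$$\mathcal J\le(2/\mu-c_1+o(1))\|w\|^2.$$
Together with (17), this gives $w=0$ for large $h$. $\square$

### 3.3 Discussion

The two edges have different causes. Under slow jumps, the delay moves into $[h-1,h]$ at a rate of order $\lambda/h$. Commands in transit are then skipped or repeated, and the resulting error grows by $e^{Ah}$ before a correction can arrive.

Under fast jumps, only a fraction of order $1/h$ of a command arrives within the time scale of the unstable modes. The gain must therefore be of order $h$. The rest of the command still reaches the plant, with fluctuations that act as noise of intensity $2m/\lambda$. The balance is the Itô equation behind Definition 2.

The functional $V$ vanishes outside $G$, so (10) makes no use of the dynamics while the delay is short. This is how the proof covers controllers that wait for short delays.

## 4 Stabilization by State-feedback

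In this section we construct controllers on both sides of the band. Define
$$Y_t(\theta)=\int_0^{h\theta}e^{-Ar}Bu(t-h\theta+r)\,dr,$$
so that
$$\dot Y_t(\theta)=AY_t(\theta)-Bu(t-h\theta)+e^{-Ah\theta}Bu(t).\tag{18}$$
Both closed loops below are linear causal equations with bounded coefficients. By Gronwall's inequality, their solutions have deterministic bounds on bounded time intervals.

We use the signal norm with $\beta=0$ and $T<\infty$. The symbol $c_0$ denotes constants that may depend on $h$, $\lambda$ and the initial data, but not on $T$.

### 4.1 Stabilization Result for Slow Jumps

**Theorem 2.** *Under Assumption 1, let $A+BK$ be Hurwitz. There is $c_2>0$ such that, for every $h>0$ and $\lambda\le c_2h|e^{Ah}|^{-2}$, the gain-scheduled predictor*
$$u(t)=KX_t(\rho_t),\qquad X_t(\theta)=e^{Ah\theta}\,[x(t)+Y_t(\theta)],$$
*applied to the unstable part of the plant, stabilizes (1)–(2).*

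*Proof:* Write $X=X_t(\rho_t)$. By (18), $\dot X=(A+BK)X$ between jumps. Let $P\succ0$ solve $\mathrm{Sym}[P(A+BK)]=-I$. Dynkin's formula for $X^TPX$ gives
$$\|X\|^2\le c_0+\lambda k_+|P|\int_0^1\|X_\cdot(\theta)\|^2d\theta.$$
Put $Z=\|X\|+c_0$. Since $|e^{-Ar}|$ is integrable, Minkowski's inequality gives $\|Y_\cdot(\theta)\|\le CZ$. Lemma 1, applied to the delays $(h\theta-r)^+$, gives $\|Y_t(\rho_t)\|\le CZ$ in the same way. The identity $x=e^{-Ah\rho_t}X-Y_t(\rho_t)$ then yields $\|x\|\le CZ$. Hence
$$\int_0^1\|X_\cdot(\theta)\|^2d\theta\le CZ^2|e^{Ah}|^2\int_0^1|e^{-Ah(1-\theta)}|^2d\theta\le\frac Ch|e^{Ah}|^2Z^2.$$
For small $c_2$, we obtain $\|X\|^2\le c_0+Z^2/4$. So $\|X\|$, $\|u\|$ and $\|x\|$ are bounded uniformly in $T$. $\square$

### 4.2 Stabilization Result for Fast Jumps

The second controller is Artstein's predictor for the averaged, distributed delay, combined with a slow washout filter. With $\eta=h^{-1/2}$ and $N=\int_0^1e^{-Ah\theta}f(\theta)d\theta$, it reads
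$$\begin{aligned}z&=x+\int_0^1Y_t(\theta)f(\theta)\,d\theta-N(A+\eta I)^{-1}Bb,\\ w&=\frac h{f(0)}Kz,\qquad u=w-b,\qquad\dot b=\eta(w-b),\quad b(0)=0.\end{aligned}\tag{19}$$
It uses neither $\rho_t$ nor the value of $\lambda$.

**Theorem 3.** *Under Assumption 1, let $\varepsilon>0$ and $\mu=(1+\varepsilon)\mu^\star$, and let $P\succ0$ and $K$ satisfy (4). There is $h_\varepsilon$ such that (19), applied to the unstable part of the plant, stabilizes (1)–(2) whenever $h\ge h_\varepsilon$ and $\lambda\ge\mu\vartheta h^2$.*

*Proof:* Let $\xi_t=(I-\Pi)[Bu(t-h\,\cdot)]$. From (18) and (19),
$$\dot z=A_hz+\xi_t(\rho_t),\qquad A_h=A+\frac h{f(0)}NA(A+\eta I)^{-1}BK\longrightarrow A+A^{-1}BK.$$
Put $Z=\|z\|+c_0$. The filters $w\mapsto u$ and $w\mapsto b$ are contractions, and $\dot u=\dot w-\eta u$. With (3), this gives
$$\|u\|+\|b\|+\|\xi_t(\rho_t)\|+\|\dot z\|\le ChZ,\qquad\|\dot u\|\le Ch^2Z.\tag{20}$$
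Choose $d=h^{1/8}/\lambda$, so that $d\le Ch^{-15/8}$. Let $\iota=Ce^{-ch^{1/8}}$ be the mixing error of Lemma 2 over a time $d$. Integrals in $t$ below run over $[h+2d,T]$. Split
$$\mathcal I:=\mathbb E\!\int z(t)^TP\xi_t(\rho_t)\,dt=\mathcal I_1+\mathcal I_2,$$
$$\mathcal I_1=\mathbb E\!\int z(t-d)^TP\xi_t(\rho_t)\,dt,\qquad\mathcal I_2=\int_0^d\mathbb E\!\int\dot z(t-r)^TP\xi_t(\rho_t)\,dt\,dr .$$

*The term $\mathcal I_1$.* Define $\xi_t^\circ$ like $\xi_t$, with the delay $h\theta$ replaced by $\max\{h\theta,d\}$. It is centered and $\mathcal F_{t-d}$-measurable. Therefore
$$\mathbb E[\xi_t^\circ(\rho_t)\mid\mathcal F_{t-d}]=\big((e^{\lambda d\mathcal L}-\Pi)\xi_t^\circ\big)(\rho_{t-d}),$$
which has norm at most $C\iota hZ$ by (3). For the remainder,
$$|\xi_t(\rho_t)-\xi_t^\circ(\rho_t)|\le C\big(1_{\{h\rho_t<d\}}+d/h\big)\int_{t-d}^t|\dot u(s)|\,ds,$$
and $\mathbb P[h\rho_t<d\mid\mathcal F_{t-d}]\le C(d/h+\iota)$. The Cauchy–Schwarz inequality and (20) give
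$$|\mathcal I_1|\le C\big[\iota h+(d/h+\iota)^{1/2}dh^2\big]Z^2=o(1)Z^2.$$

*The term $\mathcal I_2$.* The part $A_hz$ of $\dot z$ contributes at most $CdhZ^2=o(1)Z^2$. The remaining integrand is $\xi_{t-r}(\rho_{t-r})^TP\xi_t(\rho_t)$. Replace both functions $\xi_{t-r}$ and $\xi_t$ by $\psi=\xi_{t-2d}$, keeping their arguments. By (3), each factor changes by at most $Cd\|\dot u\|$ in norm. The total error is at most $Cd^2h^3Z^2=o(1)Z^2$.

The Markov property and Lemma 2 now give
$$\mathbb E[\psi(\rho_{t-r})^TP\psi(\rho_t)\mid\mathcal F_{t-2d}]=\langle\psi,Pe^{\lambda r\mathcal L}\psi\rangle_\nu+O(\iota)\big(|\psi(\rho_{t-2d})|^2+|\psi|_\nu^2\big),$$
where $\nu(d\theta)=f(\theta)d\theta$. Integrating in $r$ and $t$, we obtain
$$\mathcal I_2=\frac1\lambda\,\mathbb E\!\int\langle\xi_{t-2d},P\mathcal D\xi_{t-2d}\rangle_\nu\,dt+o(1)Z^2.$$

The integrand equals $\mathcal E(P^{1/2}\mathcal D\xi_{t-2d})\ge0$. It is unchanged if we erase the initial history and set $w=0$ after time $T$. We may then extend the integral to all times. By Parseval's identity, its expectation is at most
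$$\sup_y\frac{\sigma(hy)\,y^2}{y^2+\eta^2}\;\|P^{1/2}Bw\|^2\le(m+o(1))\|P^{1/2}Bw\|^2.$$
Here we used boundedness of $\sigma$ for $|y|\le h^{-3/4}$ and Lemma 2(ii) for the other $y$. Since $\lambda\ge\mu mh^2/f(0)^2$,
$$2\mathcal I\le\frac2\mu\|P^{1/2}BKz\|^2+o(1)Z^2.$$

Finally, integrate the derivative of $z^TPz$ and use (4):
$$0\le\mathbb E[z(T)^TPz(T)]\le c_0-c\|z\|^2+o(1)Z^2.$$
The $o(1)$ term is independent of $T$ and of the initial data. For large $h$, $\|z\|$ is therefore bounded uniformly in $T$. By (19) and (20), so are $\|u\|$ and $\|x\|$. $\square$

**Remark 1.** Theorem 1 allows the controller to measure the delay, while (19) does not measure it. So this measurement cannot lower the leading constant of the upper edge. Nonlinear and time-varying feedback cannot lower it either.

**Remark 2.** Theorems 1 and 2 match up to a constant factor when $n_u=1$, or when all eigenvalues of real part $\alpha$ are semisimple. In the remaining case they match up to a factor of order at most $h^{2(n-1)}$.

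## 5 Illustrations

### 5.1 A First-order Plant

Let $\dot x=ax+u(t-h\rho_t)$ with $a>0$. Take $k\equiv1$, the constant kernel used in the examples of [14]. Then $f=q=1$, $\vartheta=1$ and $\mu^\star=4a^3$. Rescaling time shows that, as $ah\to\infty$, the edges of the band are
$$\lambda_-\asymp a^2h\,e^{-2ah},\qquad\lambda_+\sim4a^3h^2,$$
with absolute constants in the first relation. For example, when $ah$ is large, the plant can be stabilized at $\lambda=ae^{-2ah}$ and at $\lambda=5a^3h^2$. It cannot be stabilized at $\lambda=a$ or at $\lambda=3a^3h^2$.

### 5.2 An Oscillatory Plant

Take the matrix $A(0)$ of the first example in [14] and add one input:
$$A=\begin{bmatrix}0&1\\-2&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Here $\alpha=1/2$, $\operatorname{tr}A=1$ and $\operatorname{tr}(A^3)=-5$, so $\mu^\star=12$. If $k$ depends only on $\theta$ and has integral one, then $f=k$ and $\vartheta=k(0)^{-2}$. This gives the following edges.

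| Kernel $k(\theta)$ | Order of the lower edge | Asymptotic upper edge |
|---|---|---|
| $3/2-\theta$ | $he^{-h}$ | $16h^2/3$ |
| $1$ | $he^{-h}$ | $12h^2$ |
| $1/2+\theta$ | $he^{-h}$ | $48h^2$ |

The three links have the same delay range and the same mean holding time. Their upper edges differ by a factor of up to nine, because very short delays occur with different frequencies.

## 6 Concluding Remarks

For an unstable plant satisfying Assumption 1 and a long delay range, the intensity of Poissonian input-delay jumps has a forbidden band. We identified its upper edge asymptotically. We located its lower edge up to a constant for a single input or semisimple dominant poles, and up to a polynomial factor otherwise. Linear predictors reach both edges to this accuracy, and no causal controller works inside the band.

The theorems do not settle the transition zones at the two edges, and we have not evaluated $h_\varepsilon$ numerically. Open problems include (i) the sharp constant of the lower edge, (ii) parameter-dependent plant matrices and poles on the imaginary axis, and (iii) the growth of the best achievable $\mathcal L_2$ gain as the intensity approaches the band.
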